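\documentclass{article}
\usepackage{amsmath,amssymb,amsthm,enumerate}

\theoremstyle{plain}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}[section]
\newtheorem{proposition}[lemma]{Proposition}
\theoremstyle{definition}
\newtheorem{definition}[lemma]{Definition}
\newtheorem{question}[lemma]{Question}
\theoremstyle{remark}
\newtheorem{remark}[lemma]{Remark}

\newcommand{\R}{\mathbb{R}}
\newcommand{\V}{\mathcal{V}}

\title{On Functional Dimension and the Interpolation Threshold}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
The number of points on which a deep ReLU network can fit arbitrary real labels has been known only up to a constant factor. We show that it is given by the functional dimension $r=D-N$, where $D$ is the number of parameters and $N$ the number of hidden neurons. An architecture with at least two hidden layers, each of width at least $8$, fits every labeling of \emph{every} batch of $r-O(\text{width}+\text{depth})$ points in general position. No batch of more than $r$ points has this property. In input dimension at least two, an open set of batches reaches $r-1$. For binary labels, the largest size at which almost every batch is shattered is asymptotic to $2r$ as the depth grows, at any fixed width of at least $8$.
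\end{abstract}

\section{Introduction}

Fix a feedforward ReLU architecture $(n_0,\ldots,n_{d-1}|1)$ with $D$ parameters and $N$ hidden neurons. We say that it \emph{interpolates} a batch $Z=\{z_1,\ldots,z_m\}\subset\R^{n_0}$ if for every $y\in\R^m$ there is a parameter $\theta$ with
\[F_\theta(z_i)=y_i\qquad(1\le i\le m).\]
The batch size at which this stops being possible is the \emph{interpolation threshold}. It separates the overparameterized regime from the underparameterized one, and the double descent picture is organized around it \cite{Belkin}. It is commonly equated with $D$, but for deep networks this has been justified only up to a constant factor. Where is the threshold?

Functional dimension \cite{GLMW,BMB} suggests an answer. Rescaling a hidden neuron does not change the function, so the functional dimension of any parameter is at most
\[r:=D-N=\sum_{\ell=1}^{d-1}n_{\ell-1}n_\ell+n_{d-1}+1.\]
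Grillo and Mont\'ufar \cite{GM} proved that $r$ is attained when the input and hidden widths are at least two. Grigsby and Lindsey \cite{GL} proposed functional dimension as a measure of capacity, and showed that a parameter of functional dimension $k$ persistently pseudoshatters some batch of $k$ points. Their statement is local: the batch is adapted to the parameter, and the labels stay close to the network's own outputs. We show that nearly the same count holds when both the batch and the labels are chosen by an adversary.

A batch is in \emph{general position} if each subset of at most $n_0+1$ points is affinely independent. Let $w$ be the largest $n_\ell$ with $\ell\le3$ or $\ell\ge d-2$.

\begin{theorem}\label{t:main}
Suppose $d\ge3$ and all hidden widths are at least $8$. The architecture interpolates every batch $Z$ in general position with
\[|Z|\le r-25w-2d.\]
On any batch with $|Z|>r$, the labelings it can fit have Lebesgue measure zero.
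\end{theorem}

For example, in a network of constant width $n$, each additional layer contributes $n^2+n$ parameters and $n^2$ to the functional dimension, and our construction stores $n^2-2$ more labels in it. The theorem is thus precise enough to distinguish the functional dimension from the parameter count. An error term linear in $w$ cannot be avoided in general (Proposition \ref{p:loss}). On favorable batches, however, the error is at most one.

\begin{theorem}\label{t:open}
Suppose $d\ge2$, $n_0\ge2$ and all hidden widths are at least $6$. The architecture interpolates a nonempty open set of batches of size $r-1$.
\end{theorem}

Binary labels cost half as much. A batch is \emph{shattered} if $F_\theta$ takes every pattern of strict signs on it as $\theta$ varies.

\begin{theorem}\label{t:binary}
Suppose $d\ge4$ and all hidden widths are at least $8$. Let $m_\pm$ be the largest $m$ such that Lebesgue almost every batch of size $m$ is shattered. Then
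\[2\,(r-n_{d-2}n_{d-1}-25w-2d)\le m_\pm\le 2r-1.\]
\end{theorem}

At constant width this gives $m_\pm=(2-O(1/d))\,r$. The upper bound adapts an argument of Sontag \cite{Sontag}. The lower bound shows that deep ReLU networks attain his factor of two.

To our knowledge, the best earlier constructions for real labels and two hidden layers fit about $n_1n_2/4$ points \cite{YSJ,SYZ}. Those for deeper networks also lose a constant factor \cite{YSJ,DDFHP,Nagler}. With one hidden layer, about $n_0n_1/4$ points in general position can be fit \cite{BELM}, and about $n_0n_1/2$ generic points if the activation is smooth \cite{MT}. Conditions for the Jacobian to have full rank are given in \cite{MZ,KMTM}. Finitely many label values on well-separated inputs need far fewer parameters \cite{VYS}, but that saving is unavailable here, as our upper bounds show.

We borrow several ideas. Projecting to a line and letting each neuron cross a sequence of intervals in alternating directions comes from \cite{YSJ,SYZ}. Carrying finished values along one neuron per layer comes from \cite{DDFHP}. Passing from a full-rank parameter with zero outputs to arbitrary labels by scaling is also familiar \cite{COB,MT}. Such a parameter is usually made by subtracting a network from a copy of itself, which wastes at least half the parameters. We construct one in which almost nothing is wasted. In the middle layers, the same neurons store labels and provide the spline basis for the next layer. The knots of that basis store labels too, and no weights are reserved for switching neurons off.

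The remaining sections proceed as follows.
\begin{itemize}
\item Section \ref{s:prelim} proves the upper bound in Theorem \ref{t:main} and reduces the lower bound to finding one parameter.
\item Section \ref{s:splines} constructs a single layer.
\item Section \ref{s:main} assembles the layers and proves Theorem \ref{t:main}.
\item Section \ref{s:binary} proves Theorem \ref{t:binary}.
\item Section \ref{s:gap} proves Theorem \ref{t:open} and examines the remaining gap.
\end{itemize}

\section{Evaluation maps and regular zeros}\label{s:prelim}

\subsection{Preliminary definitions}

We follow the notation of \cite{GL}. Let $\sigma(t)=\max\{t,0\}$. Each hidden neuron applies $\sigma$ to its \emph{pre-activation}, an affine function of the previous layer, and the output $F_\theta$ is an affine function of the last hidden layer. The \emph{evaluation map} $E_Z:\R^D\to\R^Z$ sends $\theta$ to $(F_\theta(z))_{z\in Z}$. If no hidden pre-activation vanishes on $Z$, then $E_Z$ is polynomial near $\theta$, and the rank of its Jacobian ${\bf J}E_Z(\theta)$ is the \emph{batch functional dimension}.

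\emph{Rescaling} a hidden neuron multiplies its incoming weights and bias by some $\lambda>0$ and divides its outgoing weights by $\lambda$. We use standard facts about the dimension of semialgebraic sets \cite[Sec.~2.8]{BCR}.

\begin{lemma}\label{l:upper}
The image of $E_Z$ is semialgebraic of dimension at most $r$.
\end{lemma}

\begin{proof}
Rescaling one layer at a time, we may assume that the incoming weights and bias of each hidden neuron form a vector of norm $0$ or $1$. Such parameters form a semialgebraic set of dimension $D-N$, and the semialgebraic map $E_Z$ cannot increase dimension.
\end{proof}

\subsection{Regular zeros}

\begin{definition}
A parameter $\theta$ is a \emph{regular zero} for $Z$ if no hidden pre-activation vanishes on $Z$, $E_Z(\theta)=0$, and ${\bf J}E_Z(\theta)$ has rank $|Z|$.
\end{definition}

\begin{lemma}\label{l:regular}
If $Z$ has a regular zero, then the architecture interpolates $Z$ and all sufficiently close batches.
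\end{lemma}

\begin{proof}
The image of $E_Z$ contains a neighborhood of $0$. It is closed under scalar multiplication, since we may scale the output layer, so it is all of $\R^Z$. Nearby batches have regular zeros by the implicit function theorem.
\end{proof}

\begin{remark}
A regular zero does not depend on the labels, and the batch is persistently pseudoshattered there in the sense of \cite{GL}. The regular zeros constructed below have very large weights, and we make no claim about numerical stability.
\end{remark}

\section{Splines and zigzags}\label{s:splines}

Throughout this section, fix $\Lambda\ge2$ and an integer $n$, and put
\[\delta=\Lambda^{-n-1},\qquad \V=\{-1,-\delta,0,\delta\}.\]
The integers $p$ and $q$ lie between $4$ and $n$.

\subsection{Aligned splines}

\begin{definition}
A \emph{grid} with $p$ intervals is a sequence of \emph{knots} $\tau_0<\dots<\tau_p$. Its intervals $I_i=(\tau_{i-1},\tau_i)$ have \emph{orientations} $\epsilon_i=(-1)^{p-1-i}$. A \emph{spline} is a continuous function $\psi$ on $[\tau_0,\tau_p]$ that agrees on each $I_i$ with an affine function $\psi^{[i]}$. It is \emph{aligned} if the slope of $\psi^{[i]}$ has sign $\epsilon_i$ for every $i$.
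\end{definition}

An aligned spline therefore increases on $I_{p-1}$ and decreases on $I_p$.

We build splines from right to left. Suppose $\varphi(\tau_i)$ has sign $\epsilon_i$, and let $x<\tau_i$. To \emph{extend $\varphi$ through $x$} is to take for $\varphi^{[i]}$ the line joining $(x,0)$ to $(\tau_i,\varphi(\tau_i))$. Its slope has sign $\epsilon_i$ and its values to the left of $x$ have sign $\epsilon_{i-1}$, so the operation can be repeated.

Given functions $\varphi_0,\ldots,\varphi_{q-1}$ and a constant $c$, we always write
\begin{equation}\label{e:u}
u_0=c-\varphi_0,\qquad u_k=\varphi_{k-1}+\varphi_k\quad(1\le k\le q-1),
\end{equation}
\begin{equation}\label{e:R}
R=\sigma(u_0)-c+\sum_{k=1}^{q-1}(-1)^{k+1}\sigma(u_k).
\end{equation}
The $u_k$ will be the pre-activations of a layer, and $R$ its \emph{readout}.

\begin{lemma}\label{l:telescope}
Let $\varphi_0,\ldots,\varphi_{q-1}$ be affine functions with slopes of sign $\epsilon$, and with zeros $x_k$ such that $\epsilon x_0<\dots<\epsilon x_{q-1}$. At any point, the indices $k\ge1$ with $u_k>0$ form an initial segment $\{1,\ldots,j\}$, and
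\[-\varphi_0+\sum_{k=1}^{q-1}(-1)^{k+1}\sigma(u_k)=(-1)^{j+1}\varphi_j.\]
Call $j$ the \emph{stage} of the point. Then $x_k$ has stage $k$, and none of $u_1,\ldots,u_{q-1}$ vanishes there.

The same holds if instead $\varphi_0=0$, with the last assertion restricted to $k\ge2$. In that case every $x$ with $\epsilon x<\epsilon x_1$ has stage $0$.
\end{lemma}

\begin{proof}
For $k\ge1$, the slope of $u_k$ has sign $\epsilon$. Its zero lies strictly between $x_{k-1}$ and $x_k$, or at $x_1$ when $k=1$ and $\varphi_0=0$. The sum telescopes.
\end{proof}

\subsection{Zigzags}

The next definition describes the readout of a layer on the data points that are left for later layers.

\begin{definition}
Let $G$ be a spline on a grid with $p$ intervals, and let $g_i$ be the slope of $G^{[i]}$. We call $G$ a \emph{zigzag} if
\begin{enumerate}[(Z1)]
\item for $i\le p-1$, $G$ has a zero in $I_i$ and $g_i$ has sign $-\epsilon_i$;
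\item $g_{p-1}<g_p<0$;
\item $|G^{[2]}(\tau_0)|\ge\Lambda^{-1}$ and $G^{[p-1]}(\tau_0)\ge\Lambda^{n}$.
\end{enumerate}
If $G$ is a zigzag on a grid with $q$ intervals, the \emph{seed} of $(G,c)$ is the family of affine functions
\[\varphi_0=c-G^{[q-1]}+G^{[q]},\qquad \varphi_k=(-1)^{k+1}G^{[q-k]}\quad(1\le k\le q-1).\]
\end{definition}

Every grid carries zigzags with prescribed zeros in $I_1,\ldots,I_{p-1}$: arrange (Z1) and (Z2), then multiply by a large constant.

\begin{lemma}\label{l:seed}
Let $G$ be a zigzag on a grid with $q$ intervals. For all large $c$, the seed of $(G,c)$ has the following properties on $[\tau_0,\tau_q]$.
\begin{enumerate}[(a)]
\item Every $\varphi_k(\tau_0)$ is positive, and $\varphi_1,\ldots,\varphi_{q-1}$ are decreasing.
\item The $u_k$ vanish only at knots, and $R=G$.
\item Every spline $\psi$ has a unique expression
\begin{equation}\label{e:expand}
\psi=\beta+W_0\,\sigma(u_0)+W_1\big(\sigma(u_1)-c\big)+\sum_{k=2}^{q-1}W_k\,\sigma(u_k),
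\end{equation}
and the coefficients do not depend on $c$. If $\psi$ is aligned, then $W_0<0<W_1$.
\end{enumerate}
\end{lemma}

\begin{proof}
For $k\ge1$, (Z1) says that $\varphi_k$ is decreasing and has a zero to the right of $\tau_0$. This gives (a).

The function $u_1=c+G^{[q]}$ is positive for large $c$. The function $u_0=G^{[q-1]}-G^{[q]}$ vanishes at $\tau_{q-1}$. Both are decreasing, by (Z2). For $k\ge2$, the function
\[u_k=(-1)^{k+1}\big(G^{[q-k]}-G^{[q-k+1]}\big)\]
is decreasing and vanishes at $\tau_{q-k}$. Hence \eqref{e:R} telescopes to $G^{[i]}$ on $I_i$, proving (b).

The functions in \eqref{e:expand} are a constant, the nonconstant affine function $G^{[q]}$, and one hinge for each interior knot. They form a basis of the splines that does not depend on $c$. On $I_q$ only $u_1$ is positive, and an aligned $\psi$ decreases there, so $W_1>0$. On $I_{q-1}$ only $u_0$ and $u_1$ are positive, and $\psi$ increases there, so $W_0<0$.
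\end{proof}

\subsection{Storing labels in one layer}

The following proposition is the core of the construction. It extends a seed to the left across new data points, and in doing so produces the zigzag required of the preceding layer.

\begin{proposition}\label{p:layer}
Let $a<a'<b$ with $b-a\le\Lambda$. Let $G'$ be a zigzag on a grid with $q$ intervals covering $[a',b]$. Let $X\subset(a,a')$ consist of $pq+p-q-2$ points at mutual distance at least $1$.

For all large $c$ there are a grid with $\tau_0=a$, $\tau_{p-1}=a'$, $\tau_p=b$ and no knot in $X$, and splines $\varphi_0,\ldots,\varphi_{q-1}$ that agree on $[a',b]$ with the seed of $(G',c)$, such that:
\begin{enumerate}[(a)]
\item for each fixed $x\in[a,a')$ there is $t\in(0,1]$ such that, as $c\to\infty$,
\[u_0(x)=tc+O(1),\quad u_1(x)=(1-t)c+O(1),\quad u_k(x)=O(1)\ \ (k\ge2);\]
\item $u_1,\ldots,u_{q-1}$ are aligned, and $G:=-\varphi_0$ is a zigzag;
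\item at each point of $X$, no $u_k$ vanishes, $u_0>0$, and $R\in\V$.
\end{enumerate}
\end{proposition}

\begin{proof}
Split $X$ from left to right into groups $X_1,\ldots,X_{p-2}$ of $q+1$ points and a group $X_{p-1}$ of $q$ points. For $i\le p-2$, let $x_i^*$ be the second point of $X_i$ from the right. In every group, name the remaining points $x_{i,0},\ldots,x_{i,q-1}$ so that $\epsilon_ix_{i,k}$ increases with $k$. The rightmost point of $X_i$ and the leftmost point of $X_{i+1}$ then have the same second index $e(i)$. It is $q-1$ if $\epsilon_i=1$ and $0$ if $\epsilon_i=-1$.

By Lemma \ref{l:seed}(a), we can extend each $\varphi_k$ from $a'$ through $x_{p-1,k}$. Now let $i$ run from $p-2$ down to $1$, and write $e=e(i)$. Define the line $\varphi_e^{[i]}$ by
\begin{equation}\label{e:pin}
\varphi_e^{[i]}(x_{i,e})=0,\qquad
\varphi_e^{[i]}(x_i^*)=\begin{cases}-\delta&\text{if }\epsilon_i=1,\\ 1&\text{if }\epsilon_i=-1.\end{cases}
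\end{equation}
Its slope has sign $\epsilon_i$. Thus $\varphi_e^{[i]}$ and $\varphi_e^{[i+1]}$ have slopes of opposite signs, and they vanish at the consecutive points $x_{i,e}<x_{i+1,e}$. They meet strictly between these points, and we \emph{define} $\tau_i$ to be the place where they meet. For $k\ne e$, extend $\varphi_k$ from $\tau_i$ through $x_{i,k}$. Lemma \ref{l:telescope} now applies on each of $I_1,\ldots,I_{p-1}$.

(a) For $i\le p-2$ and $k\ne e(i)$ we have $\tau_i-x_{i,k}\ge1$. Also $e(p-2)=0$, so $\varphi_0^{[p-2]}$ does not depend on $c$. It follows by descending induction on $i$ that all the lines $\varphi_k^{[i]}$ remain bounded as $c\to\infty$, except $\varphi_0^{[p-1]}$ and $\varphi_0^{[p]}$. For $x\le x_{p-1,0}$ we get $\varphi_0(x)=O(1)$, and we take $t=1$. For larger $x$, the identity $\varphi_0(a')=c+O(1)$ gives the claim with $t=(a'-x)/(a'-x_{p-1,0})$.

(b) For $k\ge1$, the slopes of $u_k$ have the required signs on $I_1,\ldots,I_{p-1}$ by construction, and on $I_p$ by the proof of Lemma \ref{l:seed}. Condition (Z1) holds by construction. On $I_p$ we have $G=u_0-c$, which has a fixed negative slope, while $g_{p-1}\to-\infty$. This gives (Z2) and the second half of (Z3).

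For the first half of (Z3), it suffices to show $|g_2|\ge\Lambda^{-1}$, because $x_{2,0}-a\ge1$. If $\epsilon_2=-1$, this follows from \eqref{e:pin}. Otherwise $\epsilon_3=-1$ and $3\le p-2$. Then $\varphi_0(\tau_2)>\varphi_0(x_3^*)=1$, and again $|g_2|\ge\Lambda^{-1}$.

(c) Part (a) gives $u_0>0$ on $X$. By Lemma \ref{l:telescope}, the point $x_{i,k}$ has stage $k$ and $R(x_{i,k})=0$. It remains to treat $x_i^*$.

Let $1\le k\le q-2$. Each $x_{i,k}$ is at distance at least $1$ from both $\tau_{i-1}$ and $x_i^*$. So $|\varphi_k|$ is at least $|\varphi_k(\tau_i)|/\Lambda$ at these two points. Iterating,
\[|\varphi_k(x_i^*)|\ge\Lambda^{-(p-1)}\varphi_k(a').\]
Condition (Z3) for $G'$ says that $\varphi_1(a')\ge\Lambda^n$ and $\varphi_{q-2}(a')\ge\Lambda^{-1}$. Hence
\[|\varphi_1(x_i^*)|>1,\qquad |\varphi_{q-2}(x_i^*)|>\delta.\]
If $\epsilon_i=-1$, then $u_1(x_i^*)=1+\varphi_1(x_i^*)<0$, so $x_i^*$ has stage $0$ and $R(x_i^*)=-1$. If $\epsilon_i=1$, then $u_{q-1}(x_i^*)=\varphi_{q-2}(x_i^*)-\delta>0$, so $x_i^*$ has stage $q-1$ and $R(x_i^*)=\pm\delta$. In both cases no $u_k$ vanishes at $x_i^*$.
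\end{proof}

\section{The interpolation threshold for ReLU network families}\label{s:main}

\begin{proof}[Proof of Theorem \ref{t:main}]
The second assertion follows from Lemma \ref{l:upper}. For the first, we construct a regular zero for batches of one specific size, which is at least $r-24w-2d$. Smaller batches can be enlarged while preserving general position, so Lemma \ref{l:regular} then finishes the proof. Let $L=d-1$ be the number of hidden layers. We assume $L\ge3$ and return to $L=2$ at the end.

\medskip\noindent\textbf{Step 1: dividing the batch.}
Put $p_1=n_1$, $p_2=n_2-3$, and $p_\ell=n_\ell$ for $3\le\ell\le L-1$. Choose a linear form $s$ whose values on $Z$ are at mutual distance at least $1$. We identify $z$ with $s(z)$ when speaking of its position. Split $Z$ from left to right into blocks $Z_1,\ldots,Z_{L-1}$ of sizes
\begin{align*}
|Z_1|&=(n_1-3)(n_0+n_2-4),\\
|Z_\ell|&=p_\ell p_{\ell+1}+p_\ell-p_{\ell+1}-2\qquad(2\le\ell\le L-2),\\
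|Z_{L-1}|&=(p_{L-1}-1)(n_L-8).
\end{align*}
Choose numbers $a_1<Z_1<a_2<\dots<a_{L-1}<Z_{L-1}<b$. In Section \ref{s:splines}, take $\Lambda\ge b-a_1$ and $n=\max_\ell n_\ell$.

\medskip\noindent\textbf{Step 2: choosing the splines, from the last block to the first.}
For each $\ell$ we choose a grid on $[a_\ell,b]$ with $p_\ell$ intervals, called \emph{level $\ell$}, and splines $\varphi_k^\ell$ on it. These define $u_k^\ell$ by \eqref{e:u}. For $\ell\ge2$ we also choose a zigzag $G^\ell$ on this grid.

\emph{Level $L-1$.} Take a grid with $n_L-8$ data points in each interval but the last. List those of $I_i$ in the direction $\epsilon_i$ as $x_{i,2},\ldots,x_{i,n_L-7}$, and choose an auxiliary point $x_{i,1}\in I_i$ preceding them. Let $\varphi_0^{L-1}=0$. For $1\le k\le n_L-7$, let $\varphi_k^{L-1}$ be an aligned spline vanishing at the points $x_{i,k}$. Let $G^{L-1}$ be a zigzag with $|G^{L-1}|>2$ on $Z_{L-1}$.

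\emph{Levels $\ell=L-2,\ldots,2$.} Apply Proposition \ref{p:layer} with $X=Z_\ell$, $G'=G^{\ell+1}$ and a large constant $c_\ell>1$. This gives the grid, the $\varphi_k^\ell$, and $G^\ell=-\varphi_0^\ell$.

\emph{Level $1$.} Write $p=p_1$ and $q=p_2$. Take a grid with $\tau_{p-1}=a_2$ in which $I_1$ and $I_{p-1}$ contain no data, and each of $I_2,\ldots,I_{p-2}$ contains $(n_0+1)+(q-2)$ points. List these in the direction $\epsilon_i$. Call the first $n_0+1$ of them \emph{flat points}, and name the rest $x_{i,2},\ldots,x_{i,q-1}$. Insert an auxiliary point $x_{i,1}$ between the two lists. In $I_1$ and $I_{p-1}$, choose auxiliary points $x_{i,1},\ldots,x_{i,q-1}$, again ordered in the direction $\epsilon_i$.

On $I_p$, let the $\varphi_k^1$ be the seed of $(G^2,c_1)$, with $c_1>1$ large. For $k\ge1$, extend $\varphi_k^1$ through the points $x_{i,k}$. Extend $\varphi_0^1$ to the spline that vanishes on $[\tau_0,\tau_{p-2}]$.

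Each $c_\ell$ is chosen after everything at level $\ell+1$. We may therefore also take it large enough for the finitely many inequalities needed in Step 3.

\medskip\noindent\textbf{Step 3: building the network.}
\emph{Layer $1$} has the pre-activations $s-\tau_0,\ldots,s-\tau_{n_1-1}$, using the knots of level $1$. Every level-$1$ spline of $s$ is an affine function of this layer.

For $j\in\mathbb{Z}/3$, let $A_j$ be the level-$1$ spline with $A_j(\tau_i)=1$ if $i\equiv j+1$, and $A_j(\tau_i)=0$ otherwise. It vanishes on $I_i$ if $i\equiv j$, and is positive on the other intervals. For large $M$, therefore,
\[P:=\sum_j\sigma(1-MA_j)-1\]
vanishes on $Z$, and exactly one of its three neurons is active at each data point.

\emph{Layer $2$} consists of these three neurons together with $u_0^1,\ldots,u_{p_2-1}^1$. Let $R_2$ be $P$ plus the readout \eqref{e:R}.

Suppose layer $\ell$ has been built, where $2\le\ell\le L-1$. For a level-$\ell$ spline $\psi$, let $\widehat\psi$ be the affine function of the neurons of layer $\ell$ given by \eqref{e:expand}, with $c=c_{\ell-1}$. If $\ell\le L-2$, \emph{layer $\ell+1$} has the pre-activations
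\[R_\ell+c_\ell,\qquad \widehat{u_k^\ell}\quad(1\le k\le p_{\ell+1}-1).\]
They play the roles of $u_0$ and $u_k$, and $R_{\ell+1}$ is their readout \eqref{e:R}. We claim that for $2\le\ell\le L-1$:
\begin{enumerate}[(i)]
\item at data points to the right of $a_\ell$, we have $R_\ell=G^\ell$ and $\widehat\psi=\psi$ for all $\psi$;
\item at data points to the left of $a_\ell$, we have $\widehat{u_k^\ell}<0$ for all $k\ge1$.
\end{enumerate}

We argue by induction. At data points to the right of $a_{\ell-1}$, the pre-activations of layer $\ell$ are the splines $u_k^{\ell-1}$. So (i) follows from Lemma \ref{l:seed}.

For (ii), write $c=c_{\ell-1}$ and fix a data point to the left of $a_\ell$. We check that the outputs of these neurons there are
\[tc+O(1),\quad(1-t)c+O(1),\quad O(1),\ \ldots,\ O(1)\]
for some $t\in(0,1]$. If $\ell=2$, this holds with $t=1$, since $\varphi_0^1$ vanishes on $Z_1$. If $\ell\ge3$ and the point lies in $Z_{\ell-1}$, it is Proposition \ref{p:layer}(a). In either case, since $u_k^\ell$ is aligned, Lemma \ref{l:seed}(c) gives
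\[\widehat{u_k^\ell}=(W_0-W_1)\,tc+O(1)\longrightarrow-\infty.\]
The remaining points lie to the left of $a_{\ell-1}$, and for them we argue directly. By induction, only the zeroth neuron of layer $\ell$ can be active. As $W_0<0$, we get $\widehat{u_k^\ell}\le\beta-W_1c$, whatever the value of that neuron. This proves (ii) for large $c$. The required size of $c_{\ell-1}$ does not depend on $c_1,\ldots,c_{\ell-2}$.

By (ii), for $2\le\ell\le L-2$,
\begin{equation}\label{e:pass}
R_{\ell+1}=\max\{R_\ell,-c_\ell\}\quad\text{at data points to the left of }a_\ell.
\end{equation}
Lemma \ref{l:telescope} gives $R_2=0$ on $Z_1$, and Proposition \ref{p:layer}(c) gives $R_{\ell+1}\in\V$ on $Z_\ell$. By \eqref{e:pass}, these values pass unchanged through later layers. Hence $R_{L-1}\in\V$ on
\[Z':=Z_1\cup\dots\cup Z_{L-2}.\]

Let $T$ be a continuous piecewise linear function supported in $[-2,2]$ that crosses zero with nonzero slope at each of the four points of $\V$. It can be taken to be a combination of seven ReLUs, with knots outside $\V$. \emph{Layer $L$} consists of these seven neurons applied to $R_{L-1}$, together with the $n_L-7$ neurons $\widehat{u_k^{L-1}}$, $k\ge1$. The output is
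\[F=T(R_{L-1})+\sum_{k=1}^{n_L-7}(-1)^{k+1}\sigma\big(\widehat{u_k^{L-1}}\big).\]
On $Z'$, the first term vanishes because $R_{L-1}\in\V$, and the sum vanishes by (ii). On $Z_{L-1}$, the first term vanishes because $|G^{L-1}|>2$, and the sum vanishes by Lemma \ref{l:telescope}. So $F=0$ on $Z$. By construction, no hidden pre-activation vanishes on $Z$.

\medskip\noindent\textbf{Step 4: the Jacobian has full rank.}
Each non-flat data point entered Step 2 through exactly one equation. That equation prescribed the value of $\varphi_k^\ell$ at the point, where $\ell$ is its block and $k$ its stage. Perturb these prescribed values independently. Repeat Steps 2 and 3 with all other choices fixed, including $G^{L-1}$, the last pieces of the $\varphi_k^{L-1}$, and the constants $c_\ell$ and $M$.

The construction only draws lines through points with distinct abscissae, intersects nonparallel lines, and expands splines in a basis. The resulting parameter therefore depends smoothly on the perturbation. For small perturbations the knots stay in their gaps and the activation patterns on $Z$ do not change.

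By Lemma \ref{l:telescope} and \eqref{e:pass}, the value of $R_{L-1}$ at a non-flat point of $Z'$ is, up to a fixed sign, the value prescribed there. The same is true of $F$ on $Z_{L-1}$. At flat points, $R_{L-1}$ remains $0$. Thus the image of the differential of
\begin{equation}\label{e:map}
\theta\longmapsto\big(R_{L-1}|_{Z'},\,F|_{Z_{L-1}}\big)
\end{equation}
contains every vector that vanishes at the flat points.

The flat points are handled by the first layer. Let $2\le i\le n_1-2$, and add a small affine function $\alpha$ on $\R^{n_0}$ to the pre-activation $s-\tau_{i-1}$. Points in earlier intervals are unaffected, because this neuron is inactive there. At a flat point of $I_i$, the active neurons of layer $2$ are $u_0^1$ and $1-MA_j$ with $j\equiv i$. The first gives our neuron weight $0$, since $\varphi_0^1$ vanishes near $\tau_{i-1}$. The second gives it a nonzero weight, since $A_j$ changes slope at $\tau_{i-1}$.

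So $R_{L-1}$ changes by a fixed nonzero multiple of $\alpha$ at the flat points of $I_i$. These $n_0+1$ points are affinely independent, so $\alpha$ takes arbitrary small values on them. By triangularity, the differential of \eqref{e:map} maps onto the flat coordinates, and hence it is surjective. Since $T'\ne0$ on $\V$, the Jacobian ${\bf J}E_Z$ is surjective too. We have found a regular zero.

\medskip\noindent\textbf{Step 5: counting.}
We have
\begin{align*}
|Z_1|&\ge n_0n_1+n_1n_2-10w,\\
\sum_{\ell=2}^{L-2}|Z_\ell|&\ge\sum_{\ell=2}^{L-2}p_\ell p_{\ell+1}-w-2(L-3),\\
|Z_{L-1}|&\ge p_{L-1}n_L-9w.
\end{align*}
Replacing $p_2$ by $n_2$ costs at most $3w$ more, and the output layer contributes $n_L+1\le w+1$ to $r$. Hence $|Z|\ge r-24w-2d$.

If $L=2$, take $Z=Z_1$, let $G^2$ be any zigzag with $p_2$ intervals to the right of the data, and use $R_2$ as the output. The same argument applies, and $|Z|\ge r-11w-1$.
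\end{proof}

\section{Binary labels}\label{s:binary}

For the lower bound, we pass level sets of a network through the smaller class and then thicken them, as Baum \cite{Baum} did with hyperplanes.

\begin{proof}[Proof of Theorem \ref{t:binary}]
\emph{Lower bound.} Almost every batch $Y$ has coordinates that are algebraically independent over $\mathbb{Q}$. Fix such a batch, of at most the stated size, and a labeling of it. Negating the output if necessary, we may assume that the positive class $Y^+$ has at most $|Y|/2$ points.

Choose $s$ with rational coefficients. By Step 5, the set $Z'$ of Section \ref{s:main} has room for $Y^+$ and at least $n_1-3$ more points. Enlarge $Y^+$ to such a set $Z'$ by adding new points, keeping all coordinates of $Y\cup Z'$ algebraically independent. Place the new points so that each of the $n_1-3$ groups of flat points contains one, and mark one new point in each group.

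Build layers $1,\ldots,L-1$ for $Z'$ as before, with $G^{L-1}$ an arbitrary zigzag. Put all of $Y$ between $a_1$ and $a_{L-1}$, and keep it out of the two empty intervals of level $1$. Make every free choice rational. Take $M$ and the $c_\ell$ so large that Step 3 applies to the points of $Y$ as well. This is possible because Proposition \ref{p:layer}(a) holds at every fixed point.

Let $z\in Y\setminus Y^+$ lie between $a_\ell$ and $a_{\ell+1}$, and let $j$ be its stage. By Lemma \ref{l:telescope} and \eqref{e:pass}, the value $R_{L-1}(z)$ is either $\pm\varphi_j^\ell(s(z))$ or one of the numbers $-c_k<-1$. Suppose first that $(\ell,j)\ne(1,0)$. Then the relevant piece of $\varphi_j^\ell$ is nonconstant. Its coefficients lie in the field generated by the coordinates of $Z'$, over which $s(z)$ is transcendental. Hence $R_{L-1}(z)\notin\V$.

If $(\ell,j)=(1,0)$, then $z$ has the same activation pattern as one group of flat points. By Step 4, we can perturb the parameter so that $R_{L-1}$ is small and nonzero at the marked points and unchanged on the rest of $Z'$. On the activation region of that group, $R_{L-1}$ is now a nonzero affine function vanishing at $n_0$ points of the group. By general position, it does not vanish at $z$.

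After a sufficiently small perturbation, then, $Y^+$ is exactly the set of points of $Y$ where $R_{L-1}\in\V$. The function $t\mapsto\eta-\operatorname{dist}(t,\V)$ has seven knots, so eight ReLU neurons compute it. Apply it to $R_{L-1}$ in layer $L$. For small $\eta>0$, the output is positive on $Y^+$ and negative on the rest of $Y$.

\emph{Upper bound.} Suppose that a dense set of batches of size at least $2k$ is shattered. Let $B_\theta$ be the boundary of $\{F_\theta>0\}$, a semialgebraic set of dimension at most $n_0-1$. Given any $k$ open balls, some shattered batch has two points in each. Some $F_\theta$ therefore takes both signs on each ball, and $B_\theta$ meets them all. Thus the semialgebraic set $\bigcup_\theta(B_\theta)^k$ is dense in $\R^{kn_0}$.

Normalize the hidden neurons as in Lemma \ref{l:upper}, and normalize the output neuron as well. This does not change $B_\theta$, and it confines $\theta$ to a set of dimension $r-1$. Hence $kn_0\le r-1+k(n_0-1)$, that is, $k\le r-1$. It follows that $m_\pm\le2r-1$.
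\end{proof}

\section{The gap between the threshold and the functional dimension}\label{s:gap}

\subsection{Batches that lose at most one label}

We use a folding network in the style of \cite{MPCB}, and recover its weights by comparing adjacent activation regions, as in \cite{RK}.

\begin{proof}[Proof of Theorem \ref{t:open}]
For $a\ge3$, divide $(-1,1)$ into $a+1$ equal intervals by knots $t_1<\dots<t_a$. Let $f_a$ have these knots, with slopes proportional to $2,-1,1,-1,\ldots$. Scale and shift it so that the image of each interval contains $(-1,1)$. Then $f_a$ is an affine combination of the $a$ neurons $\sigma(t_3-t)$ and $\sigma(t-t_i)$, $i\ne3$, with nonzero coefficients.

Start with the first two input coordinates $(t,t')$. In each hidden layer but the last, write $n_\ell=a+a'$ with $a,a'\ge3$, and replace the current pair by $(f_a(t),f_{a'}(t'))$. In the last hidden layer, use pairwise non-proportional linear forms $\lambda_k$ of the current pair, and put
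\[F=\sum_k\sigma(\lambda_k)-1.\]
Choose the $\lambda_k$ so that $\{\sum_k\sigma(\lambda_k)=1\}$ is a bounded polygon inside $(-1,1)^2$.

The $0$-\emph{cell} is $(-1,1)^2\times\R^{n_0-2}$. An $\ell$-\emph{cell} is the part of an $(\ell-1)$-cell where layer $\ell$ has a given strict activation pattern and the new pair lies in $(-1,1)^2$. That pair maps the cell affinely onto the square.

Let $X$ be the set of zeros of $F$ in $(d-2)$-cells at which no hidden pre-activation vanishes. Let $\dot\theta$ be a tangent vector along which $\dot F=0$ on $X$. We show that $\dot\theta$ is a combination of the $N$ infinitesimal rescalings and the scaling of the output layer. Subtracting such a combination, we may assume that the output weights and bias are stationary. Write $v_k$ for the pre-activation of neuron $k$.

Fix a $(d-2)$-cell. There $\{F=0\}$ is a prism over a polygon, and on each facet the sum of $\dot v_k$ over the active neurons of the last hidden layer vanishes. Adjacent facets differ in one neuron $k$, so the affine function $\dot v_k$ vanishes on their common ridge. There are two such ridges for each $k$, and they span the hyperplane $\{v_k=0\}$. Hence $\dot v_k=\mu_kv_k$ on the cell. Now $\sum_k\mu_k\sigma(\lambda_k)$ vanishes on the polygon, and so everywhere by homogeneity. Its terms bend along distinct lines, so every $\mu_k$ is $0$.

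Suppose inductively that $\dot v_k=0$ on every $\ell$-cell for all $k$ in layer $\ell+1$, where $\ell\ge1$. Let $j$ be a neuron of layer $\ell$. Every $(\ell-1)$-cell contains two $\ell$-cells whose patterns differ only at $j$. Subtracting the affine formulas for $\dot v_k$ on these two cells gives
\[\dot W_{kj}\,v_j+W_{kj}\,\dot v_j=0\]
on the $(\ell-1)$-cell, where $W_{kj}$ is the weight from $j$ to $k$. Some $W_{kj}$ is nonzero. Subtracting a rescaling of $j$, which changes no $\dot v_k$, we may assume that this weight is stationary. Then $\dot v_j=0$ on every $(\ell-1)$-cell, and so $\dot W_{kj}=0$ for all $k$. Once this is done for each $j$, the biases of layer $\ell+1$ are stationary too. At the end of the induction, $\dot v_j=0$ on the $0$-cell for all $j$ in the first layer, and so $\dot\theta=0$.

The parameter gradients of $F$ at points of $X$ thus span a space of dimension at least $D-N-1=r-1$. Choose $r-1$ points with independent gradients. Our network is a regular zero for them, and Lemma \ref{l:regular} applies.
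\end{proof}

\subsection{Batches that lose a width}

\begin{proposition}\label{p:loss}
If the architecture $(1,n_1,n_2|1)$ interpolates the batch $\{10,10^2,\ldots,10^m\}$, then
\[m\le n_1n_2+3n_1+2=r-n_2+2n_1+1.\]
\end{proposition}

\begin{proof}
Suppose $F(10^i)=(-1)^i$ for all $i$. For $2\le i\le m-1$, take the leftmost maximizer of $(-1)^iF$ on $[10^{i-1},10^{i+1}]$. These are $m-2$ distinct knots of $F$. Discard those lying in $[\tau,3\tau]$ for some positive first-layer knot $\tau$. This removes at most $3n_1$ of them. At each remaining one, some second-layer pre-activation changes sign. It suffices to show that one pre-activation $\psi$ accounts for at most $n_1$ of them.

If not, there are $n_1$ distinct first-layer knots, and $\psi$ has zeros
\[0<\xi_0<\tau_1<\xi_1<\dots<\tau_{n_1}<\xi_{n_1},\qquad \xi_i>3\tau_i.\]
Its slopes $g_0,\ldots,g_{n_1}$ are nonzero, and $g_{i-1}(\tau_i-\xi_{i-1})=g_i(\tau_i-\xi_i)$. Hence $|g_i|<|g_{i-1}|/2$. On the other hand, $g_0=\sum_i(g_{i-1}-g_i)$, where the sum is over the first-layer neurons that are active to the left of their knots. This is a linear relation among the $g_i$ with coefficients in $\{0,\pm1\}$, and the coefficients sum to $1$. Its first nonzero term exceeds all the others combined in absolute value, a contradiction.
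\end{proof}

Taking $n_1=8$ and $n_2$ large shows that the term $25w$ in Theorem \ref{t:main} cannot be replaced by $o(w)$. We do not know whether the other error term is needed. It comes from the two choices, $a_{\ell+1}$ and $c_\ell$, that our construction leaves free at each level.

\begin{question}
Can the term $2d$ be removed from Theorem \ref{t:main}? Can $r-1$ be replaced by $r$ in Theorem \ref{t:open}?
\end{question}

\end{document}
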